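# A CUBE-ROOT THRESHOLD FOR NONNEGATIVE-SCORE PRINCIPAL COMPONENT ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $Y=\mathbf AX$, where $\mathbf A$ is an unknown nonsingular $p\times p$ matrix and the components of $X$ are nonnegative, uncorrelated and of unit variance. We study how accurately these constraints identify $\mathbf A$ when nothing is assumed about independence, zeros or the shape of the support. Put $s=(EY)^\top\mathrm{cov}(Y)^{-1}EY$. In every dimension, any two such representations of $Y$ agree approximately in all but $\{1+o(1)\}s^3$ components as $s\to\infty$, and the constant 1 is best possible. If the component means are at most $m$ and $p$ is large, there is a sharp threshold at $m=p^{-1/3}$. Below it, under a fourth-moment bound and with a sample size polynomial in that bound, a polynomial-time estimator has average squared column error $O(pm^4)$. This order is optimal for $m\ge12p^{-1/2}$. Above the threshold, the worst-case error is bounded away from zero for every sample size.

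**Key words and phrases:** Blind source separation, identifiability, minimax error, nonnegative matrix factorisation, phase transition, projective geometry, rotation.

## 1. Introduction and Summary

Nonnegative-score principal component analysis, or NSPCA, was introduced by Bajorski, Hall and Rubinstein (2013). It represents a random $p$-vector as $Y=\mathbf AX$, where $X$ is nonnegative and has identity covariance matrix. We call such an $X$ a *solution*. The purpose of the model is to separate nonnegative sources without assuming that they are independent.

Those authors showed that a solution is unique, up to permutation, exactly when its support is *wedged in* the positive orthant, meaning that only permutations, among orthogonal maps, keep it there. This leaves open what nonnegativity and uncorrelatedness achieve on their own. The wedged-in property is hard to verify, and it is fragile: for bounded $X$ and $p\ge2$, it is destroyed by adding an arbitrarily small positive constant to each component. Moreover, their estimator requires a nonconvex minimisation with no guarantee of reaching the optimum.

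We show that the means of the standardised components govern both approximate uniqueness and efficient recovery. The following example explains their role.

**Example (Rare features).** Suppose that $X_j$ is the intensity of the $j$th of $p$ features, each present with probability at most $k/p$. The Cauchy–Schwarz inequality gives $(EX_j)^2\le k/(p-k)$. Bajorski, Hall and Rubinstein linked uniqueness to observations containing only one or two features. Our results apply for $k$ up to about $p^{1/3}$, under any dependence compatible with zero correlation. They apply equally to scores that never vanish, such as uncorrelated gamma variables with shape parameter $k/p$.

Earlier guarantees use one of three kinds of additional information. The first is independence (Plumbley (2002); Rohe and Zeng (2023)). The second is the geometry of the support, as in separability and scattering conditions (Donoho and Stodden (2003); Huang, Sidiropoulos and Swami (2014); Fu, Huang and Sidiropoulos (2018)). Partial and more recent versions are given by Gillis and Rajkó (2023), Dorrell, Latham and Whittington (2026) and Wang and Yuan (2026). The third is control of dependence beyond pairs (Arora, Ge and Moitra (2014); Barak, Kelner and Steurer (2015)), or a good initial estimate (Li and Liang (2017)).

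The closest precedent is combinatorial. In a Steiner system with $v$ points and blocks of size $k$, the largest intersecting families of blocks are those through a point, provided that $v>k^3-2k^2+2k$. The lines of projective 3-space give the borderline case; see Rands (1982) and De Boeck (2015). Babai and Wilmes (2013) studied list reconstruction of Steiner systems beyond this bound. We take our projective examples, and the idea of listing, from that literature. Locating a component through a few observations that share it also occurs in Arora, Ge and Moitra (2014). These arguments count intersections of supports, which carry no information when all scores are positive.

Our contributions are as follows.

(1) We prove that a component whose mean is below roughly $1/s$ has a counterpart in every other solution, with an asymptotically sharp bound on the angle between them. Here $s$ is an observable function of the mean and covariance of $Y$. At most $\{1+o(1)\}s^3$ components escape this bound, whatever the value of $p$, and the constant is sharp. (See Section 2.2.)

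(2) Under a fourth-moment bound, we give a polynomial-time estimator that reaches the same threshold asymptotically. For component means at most $m$, the optimal squared error jumps from order $p^{-1/3}$ to order 1 as $m$ crosses $p^{-1/3}$. (See Sections 2.3 and 3.)

(3) For finitely supported distributions and $m\le p^{-1/4-\epsilon}$, with $\epsilon>0$ fixed and $p$ large, we compute in polynomial time a list approximating the components of every solution whose means are at most $m$. The exponent $1/4$ is best possible. (See Section 3.)

Our uniqueness statements are approximate, and the lower bounds show that this is unavoidable. The estimator establishes what is possible in polynomial time; its constants and exponents are too large for routine use.

## 2. Identifying and Estimating Nonnegative-Score Components

### 2.1. Definitions and elementary properties

Assume that $\mathbf\Sigma=\mathrm{cov}(Y)$ is nonsingular, and put $Z=\mathbf\Sigma^{-1/2}Y$. Every solution $X=(X_1,\dots,X_p)^\top$ is an orthogonal transform of $Z$. Write $\mu=EX$, so that each $\mu_j>0$. The quantities
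$$s=\|EZ\|^2=\sum_j\mu_j^2,\qquad T=(EZ)\cdot Z=\mu\cdot X\ge0$$
do not depend on the solution. From $E(XX^\top)=\mathbf I+\mu\mu^\top$ we obtain
$$E(X_jX_k)=\mu_j\mu_k\ \ (j\ne k),\qquad E(X_jT)=\mu_j(1+s),\qquad E(T^2)=s(1+s).\tag{2.1}$$

The *angle* between two random variables is the arccosine of their correlation. For solutions $X$ and $X'=\mathbf UX$, put
$$\Delta(X,X')=\min_\pi\sum_j\{1-\mathrm{corr}(X_j,X'_{\pi(j)})\}=\tfrac12\min_{\mathbf P}\|\mathbf U-\mathbf P\|_F^2,$$
where $\pi$ ranges over permutations, $\mathbf P$ ranges over permutation matrices, and $\|\cdot\|_F$ is the Frobenius norm. For a random variable $f$, write $\|f\|_2=(Ef^2)^{1/2}$.

### 2.2. Approximate uniqueness of the solution

Proofs of the upper bounds are in Section 5, and the extremal examples are in Section 4.

**Theorem 1.** *Let $X$ and $X'$ be any two solutions for $Y$. Put*
$$t_j=\mu_j(1+3s^{1/2}+s),\qquad \mathcal J=\{j:t_j<1\}.$$
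*There is an injection $\pi:\mathcal J\to\{1,\dots,p\}$ such that the angles $\theta_j$ between $X_j$ and $X'_{\pi(j)}$ satisfy*
$$\theta_j<45^\circ,\qquad \sin2\theta_j\le t_j,\qquad \sum_{j\in\mathcal J}(1-\cos\theta_j)\le5s(1+s).\tag{2.2}$$
*At most $s(1+3s^{1/2}+s)^2$ indices lie outside $\mathcal J$, and*
$$\Delta(X,X')\le s(1+3s^{1/2}+s)^2+6s(1+s).\tag{2.3}$$

The dimension does not enter these bounds, and no condition is placed on the competing solution $X'$. Thus one solution, however it was found, certifies the stability of its own components. Applied to an empirical distribution, the theorem compares any two rotations that make the whitened sample nonnegative.

The next result shows that the powers $s^3$ and $s^2$, and the bound on the angle, cannot be improved.

**Theorem 2.** *(a) For each prime power $q$ there are two solutions in dimension $p=q^3+q^2+q+1$, with all means equal to $(q^2+q)^{-1/2}$ and $s=q+q^{-1}$, such that*
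$$|\mathrm{corr}(X_j,X'_k)|\le(q+1)^{-1}\quad\text{for all }j,k.$$
*The supremum of $\Delta$, over all dimensions and distributions with a given $s$, is $\{1+o(1)\}s^3$ as $s\to\infty$.*

*(b) For each $0<\theta<45^\circ$ there is a sequence of pairs of solutions with $\theta_1=\theta$ and $t_1\to\sin2\theta$.*

*(c) If $12p^{-1/2}\le m\le p^{-1/4}$, there are two solutions in dimension $p$, with all means at most $m$, such that $\Delta(X,X')\ge10^{-6}(pm^2)^2\ge10^{-6}s^2$.*

In (a), every $t_j$ tends to 1 as $q\to\infty$. Hence the guaranteed correlation, which exceeds $2^{-1/2}$ whenever $t_j<1$, drops to zero at the threshold. The components in (a) are two-valued, so they are even pairwise independent.

### 2.3. Estimation of A

We first describe a procedure for a random vector $Z$ that takes $n$ values and has identity covariance matrix. Expectations are then finite sums, and $s$ and $T$ can be computed. For a nonzero function $f\ge0$ of $Z$, put $\bar f=f/\|f\|_2$. Let $P_f$ be the distribution having density $\bar f^2$ with respect to that of $Z$.

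The procedure has parameters $r\ge3$, an integer, and $\lambda>0$. Put $\eta=\lambda(1+s)^{1/2}$. Zero functions and zero vectors are discarded whenever they occur.

(i) *Seeds.* For each $r$-tuple $\xi_1,\dots,\xi_r$ of support points, repetitions allowed, put
$$g(z)=\Big(\prod_{i=1}^r z\cdot\xi_i\Big)^{1/r}.$$
The seeds are the functions $g\,1\{g>hT\}$ for $h\ge0$. There are at most $n^{r+1}$ of them.

(ii) *Refinement.* Given $f\ge0$, let $\mathrm{med}_f(z)$ be a median of $z\cdot Z^*/\bar f(Z^*)$, where $Z^*\sim P_f$. Put
$$\psi=\{\mathrm{med}_f(Z)-6\lambda T\}_+,\qquad w(f)=E(\psi Z)/\|E(\psi Z)\|.$$
List the vectors $w(f)$ obtained from all the seeds.

(iii) *Screening.* For each listed $w$, form $f=(w\cdot Z-6\lambda T)_+$. Accept this function if
$$f(z)f(z^*)\le z\cdot z^*\ \text{ for all support points }z,z^*,\qquad Ef^2\ge1-48\eta^2,\qquad E(fT)\le\lambda(1+s).\tag{2.4}$$

(iv) *Selection.* Put $u(f)=E(fZ)/\|E(fZ)\|$. Scan the accepted functions, keeping $f$ if $u(f)\cdot u(f')\le\frac12$ for every $f'$ already kept. Stop if $p$ functions have been kept. Output $w(f)$ for each kept $f$.

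The first condition in (2.4) holds for every component of every solution, because $z\cdot z^*$ is a sum of nonnegative products of scores. We shall prove an approximate converse.

Given data $y_1,\dots,y_n$, let $\bar y$ be their mean and $\widehat{\mathbf\Sigma}$ their covariance matrix, with divisor $n$. For a small $\beta>0$, put
$$z_i=\widehat{\mathbf\Sigma}^{-1/2}(y_i+\beta\bar y).$$
The shift absorbs the negativity caused by estimating $\mathbf\Sigma$. Report failure if $\widehat{\mathbf\Sigma}$ is singular or some $z_i\cdot z_l<0$. Otherwise apply (i)–(iv) to the empirical distribution of the $z_i$, with $r=3$ and with
$$\lambda(s)=\{(1+s)^{1/2}+200\}^{-2}\tag{2.5}$$
evaluated at the value of $s$ for that distribution. Each output $w$ gives an estimated column $\widehat{\mathbf\Sigma}^{1/2}w$ of $\mathbf A$.

Steps (i) and (ii) use $O(n^{r+3}\log n)$ arithmetic operations, comparisons and root extractions. After whitening, the complete estimator therefore uses $O(n^6\log n)$ operations.

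## 3. Properties of the Estimator

We measure error in the norm $\|\mathbf\Sigma^{-1/2}\cdot\|$, in which the columns $a_1,\dots,a_p$ of $\mathbf A$ are orthonormal. Since $s\lambda(s)\to1$ as $s\to\infty$, the following theorem reaches the threshold of Theorem 1.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $X$ be a solution for $Y=\mathbf AX$ with $E\|X\|^4\le M$, and let $\alpha,\delta\in(0,1)$. Take $\beta=\delta/6$ and $n\ge C_0M^5\alpha^{-5}\delta^{-4}$ independent observations. With probability at least $1-\alpha$, the estimator returns at most $p$ vectors, and these include, for every $j$ with $\mu_j\le(1-\delta)\lambda(s)$, a vector $\hat a_j$ satisfying*
$$\|\mathbf\Sigma^{-1/2}(\hat a_j-a_j)\|\le12\,\mu_js^{1/2}.$$

To state the minimax consequences, let $\mathcal F(p,m,M)$ be the class of models in which $\mathbf A$ is nonsingular and $X$ is a solution with $\max_j\mu_j\le m$ and $E\|X\|^4\le M$. Define
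$$L(\widetilde{\mathbf A},\mathbf A)=p^{-1}\min_{\mathbf P}\|\mathbf\Sigma^{-1/2}(\widetilde{\mathbf A}\mathbf P-\mathbf A)\|_F^2 .$$
The zero matrix has loss 1.

**Theorem 4.** *Fix $\delta\in(0,1)$, let $p$ be sufficiently large in terms of $\delta$, and let $M\ge81p^4$.*

*(a) Suppose that $m\le(1-\delta)p^{-1/3}$, $\beta=\delta/12$ and $n\ge16C_0M^5\alpha^{-5}\delta^{-4}$. Throughout $\mathcal F(p,m,M)$, with probability at least $1-\alpha$, the estimator returns $p$ columns and $L(\widehat{\mathbf A},\mathbf A)\le144\,pm^4$.*

*(b) If $12p^{-1/2}\le m\le p^{-1/4}$ then, for every $n$ and every estimator $\widetilde{\mathbf A}$,*
$$\sup_{\mathcal F(p,m,M)}P\{L(\widetilde{\mathbf A},\mathbf A)\ge10^{-7}pm^4\}\ge\tfrac12 .$$

*(c) If $m\ge(1+\delta)p^{-1/3}$ then, for every $n$ and every estimator $\widetilde{\mathbf A}$,*
$$\sup_{\mathcal F(p,m,M)}P\{L(\widetilde{\mathbf A},\mathbf A)\ge\tfrac13\}\ge\tfrac12 .$$

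Beyond the threshold the data may fail to distinguish between very different solutions. For a further range of means, their components can still be listed.

**Theorem 5.** *(a) Let $Z$ take $n$ values, and put $\lambda=(1+s)^{-r/(2r-2)}/40$. For every solution $X$ and every $j$ with $\mu_j\le\lambda$, the list in step (ii) contains a vector $w$ for which the angle between $w\cdot Z$ and $X_j$ is at most $6\mu_js^{1/2}$ radians.*

*(b) For each prime power $q$, there is a distribution on $p+1$ points, in dimension $p=q^2+q+1$, with the following property. Its solutions with all means equal to $q^{-1/2}$ contain, between them, at least $q^{q/2}$ components at pairwise angles of at least $60^\circ$.*

If all means are at most $m$, then $s\le pm^2$. Part (a) therefore covers $m\le p^{-1/4-\epsilon}$ for large $p$, with $r$ depending only on $\epsilon$. Part (b) rules out lists of polynomial size at $m\sim p^{-1/4}$.

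## 4. Extremal Examples

### 4.1. From vectors to distributions

Suppose that $w_1,w_2,\dots$ are finitely many nonzero, nonnegative $p$-vectors with
$$\sum_iw_iw_i^\top=\mathbf I+m_0^2\,\mathbf 1\mathbf 1^\top,\qquad m_0>0.\tag{4.1}$$
Put $\mu=m_0\mathbf 1$ and $s=pm_0^2$. Let
$$X=\frac{(1+s)w_i}{\mu\cdot w_i}\quad\text{with probability}\quad\frac{(\mu\cdot w_i)^2}{(1+s)^2},$$
and let $X=0$ with the remaining probability, $1/(1+s)$. By (4.1), $EX=\mu$ and $\mathrm{cov}(X)=\mathbf I$. If $\mathbf U$ is orthogonal and each $\mathbf Uw_i\ge0$, then $X$ and $\mathbf UX$ are both solutions for $Y=X$.

To increase the dimension we *pad* both solutions with the same independent components. A padding component with mean $m_0$ and variance 1 takes the values $0$ and $m_0+m_0^{-1}$. If the final dimension is $p$ and $p^{-1/2}\le m_0\le1$, then the original and added parts each have norm at most $2p$. In that case $E\|X\|^4\le81p^4$.

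### 4.2. Proof of Theorem 2(a)

Projective 3-space over $\mathbb F_q$ has $p$ points and $p$ planes. Let $1_\ell$ indicate the points on a line $\ell$, and $1'_\ell$ the planes containing it. Each point lies on $q^2+q+1$ lines, and each pair of points on one. Hence the vectors $(q^2+q)^{-1/2}1_\ell$ satisfy (4.1) with $m_0^2=(q^2+q)^{-1}$.

Let $\mathbf N$ be the plane–point incidence matrix. Then
$$\mathbf N\mathbf N^\top=q^2\mathbf I+(q+1)\mathbf 1\mathbf 1^\top,\qquad \mathbf N\mathbf 1=(q^2+q+1)\mathbf 1,\qquad \mathbf N1_\ell=\mathbf 1+q1'_\ell .$$
It follows that
$$\mathbf U=q^{-1}\{\mathbf N-(q+1)^{-1}\mathbf 1\mathbf 1^\top\}$$
is orthogonal, fixes $\mathbf 1$, and maps $1_\ell$ to $1'_\ell$. Its entries are $(q+1)^{-1}$ and $-\{q(q+1)\}^{-1}$. This proves the first assertion, and gives $\Delta\ge pq/(q+1)$.

For general large $s$, take the largest prime $q\le s-1$, and pad with one component of mean $(s-q-q^{-1})^{1/2}$. The prime number theorem gives $q\sim s$, so $\Delta\ge\{1-o(1)\}s^3$. The reverse inequality is (2.3). ∎

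### 4.3. Proof of Theorem 2(b)

Let $X_1,X_2,X_3$ be independent and of unit variance. Let $X_1\in\{0,\phi+\phi^{-1}\}$ have mean $\phi$, let $X_2$ be uniform on $\{0,2\}$, and let $X_3$ be uniform on $\{b,b+2\}$, where $b=\{(\phi+\phi^{-1})\sin2\theta\}^{1/2}$. Put $D=X_1\sin\theta-X_2\cos\theta$, and define an acute angle $\gamma$ by $\tan\gamma=2b^{-1}\cos\theta$. Then
$$X'=(X_1\cos\theta+X_2\sin\theta,\ \ D\cos\gamma+X_3\sin\gamma,\ \ X_3\cos\gamma-D\sin\gamma)^\top$$
is an orthogonal transform of $X$. It is nonnegative because $X_3\ge b$ and $-b\tan\gamma\le D\le b\cot\gamma$. The angle between $X_1$ and $X_1'$ is $\theta$. Since $s=\phi^2+1+(b+1)^2$, we have $t_1\to\sin2\theta$ as $\phi\to0$. ∎

### 4.4. Proof of Theorem 2(c)

Let $N=2^d$ be the largest power of two with $2N\le p$, and $k$ the largest power of two with $9k\le Nm^2$. The assumptions give $k\ge4$, $k^2\le N$ and $k\ge pm^2/72$. Put $a=kN^{-1/2}\le1$.

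The Walsh transform on $\mathbb F_2^d$,
$$(\mathbf Hf)(y)=N^{-1/2}\sum_x(-1)^{x\cdot y}f(x),$$
is symmetric and orthogonal. It preserves the space $\mathcal W$ of functions that vanish at 0 and sum to zero. Identify $\mathcal W$ with the zero-sum subspace of $\mathbb R^{N-1}$, and let $\mathbf\Pi$ be the projection onto that subspace. For a subspace $V$ of $\mathbb F_2^d$, the projection $e_V$ of $1_V$ onto $\mathcal W$ equals $1_V-(|V|-1)/(N-1)$ at nonzero points. Also $\mathbf He_V=|V|N^{-1/2}e_{V^\perp}$.

For subspaces $V\subset V'$ of sizes $k$ and $2k$, define
$$P=3e_{V'}-2e_V,\qquad R=e_V-\gamma e_{V'},\qquad Q=a\mathbf HR,$$
where $\gamma$ is chosen so that $P\cdot R=0$. With $h=(4k-1)/(N-1)\le1$, this means
$$\gamma=\frac{(k-1)(1-h)}{(k-1)(1-h)+k(3-h)}\in[0,\tfrac14].$$
Direct calculation gives $6k\le\|P\|^2\le10k$, $\|Q\|^2\le2k$, and
$$Q=a^2(e_{V^\perp}-2\gamma e_{V'^\perp}),\qquad \mathbf HP=a(6e_{V'^\perp}-2e_{V^\perp}),\qquad \mathbf HQ=aR.$$

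For $|t|\le a/8$, both $P+t\mathbf HQ$ and $Q+t\mathbf HP$ become nonnegative when each projected indicator is replaced by the indicator itself. Indeed, after replacement the first is supported on $V'$, where it is at least $1-a^2/8$. The second is supported on $V^\perp$, where it is at least $a^2/2-4a|t|$. The replacement changes each entry by at most $b=5k/N$. Therefore
$$P+t\mathbf HQ\ge-b,\qquad Q+t\mathbf HP\ge-b\qquad(|t|\le a/8).\tag{4.2}$$

Let $\phi=\arctan(a/8)$. Define an orthogonal map $\mathbf U$ on $\mathbb R^{N-1}\times\mathbb R^{N-1}$ that fixes vectors constant on each block, and acts on $\mathcal W\times\mathcal W$ by
$$(f,g)\mapsto(f\cos\phi+\mathbf Hg\sin\phi,\ g\cos\phi-\mathbf Hf\sin\phi).$$
Choose $(V,V')$ uniformly, and let $w$ be $(P,Q)+b\mathbf 1$ or $(Q,P)+b\mathbf 1$ with equal probabilities. By (4.2), $w\ge0$ and $\mathbf Uw\ge0$.

The group $GL_d(\mathbb F_2)$ is doubly transitive on nonzero points. Hence $EP=ER=0$, and each of $E(PP^\top)$, $E(RR^\top)$ and $E(PR^\top)$ is a multiple of $\mathbf\Pi$. The last has trace zero, and so vanishes. Consequently
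$$E(ww^\top)=\sigma^2\mathrm{diag}(\mathbf\Pi,\mathbf\Pi)+b^2\mathbf 1\mathbf 1^\top,\qquad \sigma^2=\frac{\|P\|^2+\|Q\|^2}{2(N-2)}\in\Big[\frac{3k}N,\frac{7k}N\Big].$$
Multiply each value of $w$ by the square root of its probability, and divide by $\sigma$. Adjoin the two nonnegative unit vectors that are constant on one block and zero on the other. The resulting family satisfies (4.1) with $m_0=b/\sigma$, and $p^{-1}\le m_0^2\le9k/N\le m^2$.

Apply Section 4.1 and pad to dimension $p$. Since $\mathbf U\mathbf 1=\mathbf 1$, both solutions have all means equal to $m_0$. Each diagonal entry of $\mathbf U$ exceeds $2^{-1/2}$, so the identity permutation is optimal, and
$$\Delta=2(N-2)(1-\cos\phi)\ge(N-2)a^2/65\ge k^2/130\ge10^{-6}(pm^2)^2.\qquad∎$$

### 4.5. Proof of Theorem 5(b)

For the lines $\ell$ of the projective plane over $\mathbb F_q$, the vectors $q^{-1/2}1_\ell$ satisfy (4.1) with $m_0^2=1/q$. Section 4.1 gives $X=(q+1)q^{-1/2}1_\ell$ with probability $(q+1)^{-2}$ for each line, and $X=0$ otherwise.

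The $p$ vectors $1_\ell$ have Gram matrix $q\mathbf I+\mathbf 1\mathbf 1^\top$, so every permutation of them is induced by an orthogonal map. Thus, for any set $S$ of $q+1$ lines, the variable $(q+1)q^{-1/2}1\{\ell\in S\}$ is a component of a solution having the same distribution as $X$. The components for $S$ and $S'$ have correlation $(|S\cap S'|-1)/q$.

Label $q^2$ of the lines by $\mathbb F_q^2$. Let $S$ consist of one fixed unlabelled line together with the graph of a polynomial of degree less than $\lceil q/2\rceil$. There are $q^{\lceil q/2\rceil}$ such sets, and their pairwise correlations are at most $\frac12$. ∎

## 5. Appendices

### 5.1. Splitting lemma

For $J\subseteq\{1,\dots,p\}$, let $u_J$ denote the vector $u$ with its entries outside $J$ set to zero. Write $e_j$ for the $j$th coordinate vector.

**Lemma 1.** *Let $u$ be a unit vector, let $\varepsilon>0$, and let $\omega_1,\dots,\omega_p\ge0$ have sum $\tau$. Put $v_J=\|u_J\|\,\|u_{J^c}\|$ and $\omega(J)=\sum_{k\in J}\omega_k$. Suppose that*
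$$v_J^2\le\omega(J)\,\omega(J^c)+\varepsilon v_J\quad\text{for every }J.\tag{5.1}$$
*Then $v_J\le\varepsilon+\{\omega(J)\omega(J^c)\}^{1/2}\le\varepsilon+\tau/2$. If $\tau+3\varepsilon<1$, then $u_k^2>\frac12$ for some $k$.*

**Proof.** If $v_J>\varepsilon$, then $(v_J-\varepsilon)^2\le v_J(v_J-\varepsilon)\le\omega(J)\omega(J^c)$. This gives the first assertion.

Suppose that every $u_k^2\le\frac12$. Let $l$ be the least index with $u_1^2+\dots+u_l^2>\frac12$. The sets $J_1=\{k<l\}$, $J_2=\{l\}$ and $J_3=\{k>l\}$ have masses $\rho_i=\|u_{J_i}\|^2\le\frac12$, which sum to 1. Put $b_i=\omega(J_i)+\varepsilon$ and $t=\tau+3\varepsilon=b_1+b_2+b_3$. By (5.1) and the first assertion,
$$b_i(t-b_i)\ge\omega(J_i)\omega(J_i^c)+\varepsilon(\tau+2\varepsilon)\ge v_{J_i}^2=\rho_i(1-\rho_i).$$
For some $i$ we have $0<b_i\le t\rho_i\le t/2$. For that $i$, $b_i(t-b_i)\le t^2\rho_i(1-\rho_i)$. Hence $t\ge1$. ∎

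### 5.2. Proof of Theorem 1

Write $X'=\mathbf UX$ and $\nu=\mathbf U\mu$. Fix $j$ and put $u=\mathbf Ue_j$, so that $X_j=u\cdot X'$ and $u_k=\mathrm{corr}(X_j,X'_k)$. Nonnegativity gives
$$c:=E(X_jX')=u+\mu_j\nu\ge0.\tag{5.2}$$
We verify (5.1) with $\omega_k=c_k\nu_k$ and $\varepsilon=\mu_js^{1/2}$. For these choices, $\tau=\mu_j(1+s)$ and $\tau+3\varepsilon=t_j$.

Fix $J$, and put $\rho=\|u_J\|^2$. The variables $G=c_J\cdot X'$ and $H=c_{J^c}\cdot X'$ are nonnegative and uncorrelated, so $E(GH)=\omega(J)\omega(J^c)$. The vector $d=\mathbf U^\top u_J-\rho e_j$ has $d_j=0$ and $\|d\|^2=\rho(1-\rho)=v_J^2$. Since $c\ge u$ and $X'\ge0$,
$$G\ge\rho X_j+d\cdot X,\qquad H\ge(1-\rho)X_j-d\cdot X.$$
If $d\cdot X\ge0$, then $GH\ge\rho X_jH$. Otherwise $GH\ge(1-\rho)X_jG$. In either case,
$$GH\ge v_J^2X_j^2-X_j\,|d\cdot X|.$$
Now $EX_j^2\ge1$ and, by (2.1),
$$E(X_j|d\cdot X|)\le\sum_{k\ne j}|d_k|\,\mu_j\mu_k\le\varepsilon v_J .$$
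Taking expectations proves (5.1).

Let $j\in\mathcal J$. Lemma 1 provides an index $k=\pi(j)$ with $u_k^2>\frac12$. By (5.2), $u_k\ge-\varepsilon>-\frac13$, so $u_k=\cos\theta_j>2^{-1/2}$. Since the rows of $\mathbf U$ have unit length, $\pi$ is injective. With $v=v_{\{k\}}$, Lemma 1 also gives $\sin2\theta_j=2v\le\tau+2\varepsilon\le t_j$.

Next, $\omega_k\le(1+\varepsilon)\nu_k\le\frac43\nu_k$, and (5.1) implies $v^2\le2\omega_k\tau+\varepsilon^2$. Also
$$v^2=\cos^2\theta_j\,(1+\cos\theta_j)(1-\cos\theta_j)\ge0.85\,(1-\cos\theta_j).$$
Summing and using the Cauchy–Schwarz inequality, we obtain
$$0.85\sum_{j\in\mathcal J}(1-\cos\theta_j)\le\tfrac83(1+s)\sum_{j\in\mathcal J}\mu_j\nu_{\pi(j)}+s^2\le\tfrac{11}3s(1+s).$$
This completes (2.2).

Finally, $p-|\mathcal J|\le\sum_jt_j^2=s(1+3s^{1/2}+s)^2$. Extend $\pi$ to a permutation. By (5.2), the indices outside $\mathcal J$ contribute at most $p-|\mathcal J|+s$ to the sum defining $\Delta$. This gives (2.3). ∎

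### 5.3. Seeds, refinement and proof of Theorem 5(a)

Steps (i)–(iv) commute with orthogonal transformations. In this subsection and the next we may therefore take $Z=X$, for any chosen solution $X$. Both lemmas below assume that
$$\mu_j\le\lambda,\qquad \lambda^2(1+s)^{r/(r-1)}\le1/1600.\tag{5.3}$$

**Lemma 2.** *Some seed $f$ satisfies $\|\bar f-X_j\|_2\le\frac16$.*

**Proof.** Draw $\xi_1,\dots,\xi_r$ from $P_{X_j}$, independently of each other and of $X$. Divide each by its $j$th coordinate, obtaining $V_1,\dots,V_r$. For $k\ne j$, the $k$th coordinate of $V_i$ has mean $E(X_jX_k)/EX_j^2\le\mu_j\mu_k$. Thus, with $g=(\prod_iX\cdot V_i)^{1/r}$ and $h=\mu_jT$,
$$g\ge X_j,\qquad E(g^r\mid X)\le(X_j+h)^r,\qquad E(g^2\mid X)\le(X_j+h)^2,$$
the last by Jensen's inequality. Put $D=(1+s)^{1/(r-1)}$ and $f=g\,1\{g>2Dh\}$. For each realisation of the $\xi_i$, this function is zero or a positive multiple of a seed.

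On $\{X_j\ge h\}$ we have $(f-X_j)^2\le g^2-X_j^2+2DhX_j$, whose conditional mean is at most $(3+2D)hX_j$.

On $\{X_j<h\}$ we have $(f-X_j)^2\le g^r(2Dh)^{2-r}+hX_j$, whose conditional mean is at most $4D^{2-r}h^2+hX_j$.

By (2.1) and (5.3),
$$E(f-X_j)^2\le\mu_j^2(1+s)(3+2D+4sD^{2-r})\le9\mu_j^2(1+s)D\le(3/40)^2.$$
Some realisation therefore has $\|f-X_j\|_2\le3/40$. For it, $\|\bar f-f\|_2=|1-\|f\|_2|\le3/40+\mu_j^2/2$, and the lemma follows. ∎

**Lemma 3.** *If $f\ge0$ and $\|\bar f-X_j\|_2\le\frac16$, then $w(f)$ is a positive multiple of $e_j+d$, where $d_j=0$ and $0\le d_k\le6\mu_j\mu_k$.*

**Proof.** Let $\mathcal G$ be the event that $\bar f>0$ and $|X_j-\bar f|\le\bar f/2$. Then $P_f(\mathcal G^c)\le4\|\bar f-X_j\|_2^2\le\frac19$.

Fix a value of $X$, and use stars for an independent draw from $P_f$. Write
$$X\cdot X^*/\bar f^*=X_jX_j^*/\bar f^*+R,\qquad R=\sum_{k\ne j}X_kX_k^*/\bar f^*\ge0.$$
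Since $\bar f\le2X_j$ on $\mathcal G$, the mean of $R\,1_{\mathcal G^*}$ over this draw is
$$\sum_{k\ne j}X_k\,E(\bar fX_k1_{\mathcal G})\le2\mu_jT.$$
By Markov's inequality, $X\cdot X^*/\bar f^*$ lies in $[\frac12X_j,\frac32X_j+6\mu_jT]$ with probability at least $1-\frac19-\frac13>\frac12$. Every median lies in this interval, so
$$\tfrac12X_j-6\lambda T\le\psi\le\tfrac32X_j.$$
Therefore $E(\psi X_j)\ge\frac12-6\lambda\mu_j(1+s)\ge\frac14$, whereas $0\le E(\psi X_k)\le\frac32\mu_j\mu_k$ for $k\ne j$. ∎

In Lemma 3, the angle between $w(f)$ and $e_j$ is at most $\|d\|\le6\mu_js^{1/2}$. The two lemmas prove Theorem 5(a).

### 5.4. Screening and selection

**Proposition 1.** *Let $Z=X$ be a finitely supported solution, and apply (i)–(iv) with $r=3$ and $\lambda=\lambda(s)$. For each $j$ with $\mu_j\le\lambda$, some output $w$ satisfies $\|w-e_j\|\le6\mu_js^{1/2}$.*

**Proof.** From (2.5),
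$$\eta\le\frac1{800},\qquad\lambda\le201^{-2},\qquad\lambda(1+s)\le1-400\eta,\qquad\lambda^2(1+s)^{3/2}\le\frac{27}{51200}<\frac1{1600}.$$
In particular, (5.3) holds whenever $\mu_j\le\lambda$. Put $\kappa=1-48\eta^2\ge0.9999$.

*Step 1: a concentration inequality.* Let $f$ be accepted, and put $c=E(\bar fX)\ge0$. Stars now denote an independent copy of $X$. By (2.4), $X\cdot X^*\ge\kappa\bar f\bar f^*$, so
$$\|c\|^2=E(\bar f\bar f^*\,X\cdot X^*)\ge\kappa.$$
Also $c\cdot\mu=E(\bar fT)\le\kappa^{-1/2}\lambda(1+s)$. Bessel's inequality gives $c^\top(\mathbf I+\mu\mu^\top)^{-1}c\le1$, and hence
$$\|c\|^2\le1+(c\cdot\mu)^2/(1+s)\le1+2\eta^2.$$

Let $\chi$ be an indicator function of $X$, and put $\chi_0=\chi-E(\chi\bar f^2)$. Then $|\chi_0|\le1$ and $E(\chi_0\bar f^2)=0$. Therefore
$$\|E\{\chi\bar f(X-c\bar f)\}\|^2=\|E(\chi_0\bar fX)\|^2=E\{\chi_0\chi_0^*\bar f\bar f^*(X\cdot X^*-\kappa\bar f\bar f^*)\}\le\|c\|^2-\kappa\le50\eta^2.$$
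For a vector $b$, take $\chi$ to indicate that $b\cdot(c\bar f-X)>0$. This gives
$$E[\bar f\,\{b\cdot(c\bar f-X)\}_+]\le50^{1/2}\eta\,\|b\|.\tag{5.4}$$

*Step 2: accepted functions are close to components.* Put $u=u(f)=c/\|c\|$. Fix $J$, and write
$$\rho=\|u_J\|^2,\quad G=u_J\cdot X,\quad H=u_{J^c}\cdot X,\quad G_0=\|c\|\rho\bar f,\quad H_0=\|c\|(1-\rho)\bar f.$$
All these quantities are nonnegative, so
$$GH\ge G_0H_0-H_0(G_0-G)_+-G_0(H_0-H)_+.$$
Take expectations and apply (5.4) with $b=u_J$ and $b=u_{J^c}$. Since $(1-\rho)\rho^{1/2}+\rho(1-\rho)^{1/2}\le2^{1/2}v_J$, we obtain
$$(u_J\cdot\mu)(u_{J^c}\cdot\mu)\ge\|c\|^2v_J^2-10\|c\|\eta v_J.$$
Thus (5.1) holds with $\omega_k=u_k\mu_k/\|c\|$ and $\varepsilon=11\eta$. Here
$$\tau\le\kappa^{-3/2}\lambda(1+s)\le(1+\eta)(1-400\eta),$$
so $\tau+3\varepsilon<1$. By Lemma 1, some $u_k>2^{-1/2}$.

Two nonnegative unit vectors sharing such an index have inner product greater than $\frac12$. Consequently no more than $p$ accepted functions can satisfy the separation rule in (iv). The kept family is therefore maximal under that rule.

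If $\mu_j\le\lambda$, Lemma 1 also gives
$$u_j(1-u_j^2)^{1/2}\le11\eta+(\lambda/\|c\|)^{1/2}<0.02.$$
Hence
$$u_j\le0.03\quad\text{or}\quad u_j\ge0.999.\tag{5.5}$$
In the second case, $\|\bar f-X_j\|_2^2=2+\mu_j^2-2\|c\|u_j<1/36$, so Lemma 3 applies to $f$.

*Step 3: each target component is found.* Let $\mu_j\le\lambda$. By Lemmas 2 and 3, the list contains a vector $w$ with $w_j^2\ge1-36\eta^2$ and
$$w_jX_j\le w\cdot X\le X_j+6\lambda T.$$
The function $f^\circ=(w\cdot X-6\lambda T)_+$ is at most $X_j$, which gives the first and third conditions in (2.4). Since $(a-b)_+^2\ge a^2-2ab$ for $a,b\ge0$,
$$E(f^\circ)^2\ge w_j^2-12\lambda\mu_j(1+s)\ge1-48\eta^2.$$
Thus $f^\circ$ is accepted.

Moreover $E(\bar f^\circ X_j)\ge\|f^\circ\|_2\ge\kappa^{1/2}$. The second alternative in (5.5) therefore holds for $f^\circ$, and $\|u(f^\circ)-e_j\|<0.05$. By maximality, some kept $f$ has $u(f)\cdot u(f^\circ)>\frac12$. The $j$th coordinate of $u(f)$ exceeds $0.45$, so the second alternative holds for $f$ as well. Lemma 3 completes the proof. ∎

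### 5.5. Proof of Theorem 3

We show that the shifted, whitened sample has an exact solution, and then use Proposition 1. Note that $M\ge p^2$. Hölder's inequality gives $1\le EX_j^2\le\mu_j^{2/3}M^{1/3}$, so every $\mu_j\ge M^{-1/2}$.

Let $x_i=\mathbf A^{-1}y_i$, with mean $\bar x$ and empirical covariance matrix $\mathbf C$. Since $E\|X-\mu\|^4\le16M$,
$$E\|\mathbf C-\mathbf I\|_F+E\|\bar x-\mu\|\le4(M/n)^{1/2}+p/n+(p/n)^{1/2}\le6(M/n)^{1/2}.$$
By Markov's inequality, with probability at least $1-\alpha$,
$$\|\mathbf C-\mathbf I\|_F+\|\bar x-\mu\|\le\zeta:=12\alpha^{-1}(M/n)^{1/2},\qquad\max_i\|x_i\|\le R:=(2nM/\alpha)^{1/4}.$$
We work on this event. For a sufficiently large absolute $C_0$, we have $\zeta\le1/(2M)$ and $3R\zeta\le\beta M^{-1/2}$. In particular, $\mathbf C^{1/2}-\mathbf I$ and $\mathbf C^{-1/2}-\mathbf I$ have operator norms at most $\zeta$.

Put $\tilde x_i=\mathbf C^{-1/2}(x_i+\beta\bar x)$. Then $z_i=\mathbf O\tilde x_i$, where $\mathbf O=\widehat{\mathbf\Sigma}^{-1/2}\mathbf A\mathbf C^{1/2}$ is orthogonal. Furthermore,
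$$\|\tilde x_i-(x_i+\beta\mu)\|\le3R\zeta\le\beta\min_j\mu_j.$$
Thus every $\tilde x_i$ is nonnegative, and their empirical covariance matrix is exactly $\mathbf I$.

Their mean $\tilde\mu=(1+\beta)\mathbf C^{-1/2}\bar x$ is within $3R\zeta$ of $(1+\beta)\mu$. Hence $\tilde\mu_j\le(1+2\beta)\mu_j$ for all $j$, and $\tilde s=\|\tilde\mu\|^2\le(1+2\beta)^2s$. If $\mu_j\le(1-6\beta)\lambda(s)$ then, since $(1+2\beta)^3(1-6\beta)\le1$,
$$\tilde\mu_j\le(1+2\beta)^{-2}\lambda(s)\le\lambda(\tilde s).$$
Proposition 1 supplies an output $w$ with $\|\mathbf O^\top w-e_j\|\le6(1+2\beta)^2\mu_js^{1/2}\le11\mu_js^{1/2}$. For $\hat a_j=\widehat{\mathbf\Sigma}^{1/2}w$,
$$\|\mathbf\Sigma^{-1/2}(\hat a_j-a_j)\|=\|\mathbf C^{1/2}\mathbf O^\top w-e_j\|\le\zeta+11\mu_js^{1/2}.$$
Finally, $\zeta\le M^{-1}\le\mu_j^2\le\mu_js^{1/2}$. ∎

### 5.6. Proof of Theorem 4

In (a), $s\le pm^2\le p^{1/3}$, so $m\le(1-\delta/2)\lambda(s)$ for large $p$. Theorem 3, with $\delta/2$ in place of $\delta$, applies to every column. Each error is at most $12/800$, so distinct columns have distinct estimates. Summing the squared errors gives $L\le144s^2/p\le144pm^4$.

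For the lower bounds, suppose that $Y=\mathbf AX=\mathbf A'X'$. The two models give the same distribution to the data, and $L(\mathbf A',\mathbf A)=2\Delta(X,X')/p$. By the triangle inequality for $L^{1/2}$, any matrix has loss at least $\Delta/(2p)$ for one of them. Any estimator therefore incurs this loss with probability at least $\frac12$ under one of the two models.

For (b), use the pair in Section 4.4. For (c), use the pair in Section 4.2, with $q$ the largest prime satisfying $q^3+q^2+q+1\le p$, and pad to dimension $p$. Its means are $\{1+o(1)\}p^{-1/3}$, and $\Delta\ge\{1-o(1)\}p$. In both cases, Section 4.1 shows that the fourth-moment bound holds. ∎
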